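# The signal strength that norms need to identify all sparse supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The support recovery guarantees of the Lasso, OWL and smoothed OWL (SOWL) rest on irrepresentability conditions, and it is natural to look for a better norm. We study what any norm can achieve when one penalty, tuned in advance, must serve all $s$-sparse vectors whose non-zero entries have magnitude at least $\beta$. The design has $n$ rows and $d$ unit columns, the noise is standard Gaussian, and the norm may be built from the design.

We show that on every design with $d\ge 2n$, every norm needs $\beta\ge(2^{s/\sqrt{2n}}-3)/2$. A signal strength polynomial in $d$ therefore requires on the order of $s^2/\log^2 d$ observations or more.

For normalized Gaussian designs with $d\ge n^2$ and $n\ge Cs\log^2 s\log d$, we determine the exponent up to constant factors. Let $\Psi=s\sqrt{\log d/n}+s^3\log^2 d/n^2$. Whenever $\Psi\ge C\log n$, the optimal $\beta$ is $\exp(\Theta(\Psi))$ with high probability. The exponent changes form at $n=s^{4/3}\log d$. Both results come from relating support recovery to the length of a path of orthogonal projections.

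## 1 Introduction

Sparse linear models are commonly fitted by penalized least squares. Let $X\in\mathbb R^{n\times d}$ have columns of unit norm, and let $y=Xw^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. One solves

$$\min_{w\in\mathbb R^d}\ \tfrac12\|y-Xw\|^2+\Omega(w),\tag{1}$$

where the norm $\Omega$ includes the regularization parameter. The Lasso finds the support of $w^*$ only if the inactive columns are not too well represented by the active ones [2, 3]. Its difficulties with correlated variables have led to other norms, among them OWL [4, 5] and the SOWL norms of Sankaran, Bach and Bhattacharyya [1]. Theorem 5.3 of [1] states support recovery for SOWL under an irrepresentability condition that depends on $w^*$. That paper leaves open which penalty is best for a given problem.

We ask how far such a guarantee can be improved if the norm is chosen freely and the only assumptions on $w^*$ are sparsity and signal strength. Let $1\le s<d$. Write $\mathcal W(s,\beta)$ for the set of vectors with between $1$ and $s$ non-zero entries, all of magnitude at least $\beta$.

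We say that $\Omega$ *recovers* $\mathcal W(s,\beta)$ if, for each $w^*\in\mathcal W(s,\beta)$, with probability at least $3/4$ every minimizer of (1) has the same support as $w^*$. Define

$$\beta_s(X)=\inf\{\beta>0:\ \text{some norm recovers }\mathcal W(s,\beta)\}.$$

The norm may depend on $X$, $s$ and $\beta$. It need not be symmetric or efficiently computable. Our contributions are as follows.

1. We relate $\beta_s(X)$ to the greatest length $L_s(X)$ of a path of projections onto spans of at most $s$ columns. The length always gives a lower bound (Proposition 3.2). If every $2s$ columns are well conditioned, an explicit norm attains it up to a factor $O(\sqrt{ns})$ (Theorem 4.2).
2. For **every** design with $d\ge2n$ we prove $\beta_s(X)\ge(2^{s/\sqrt{2n}}-3)/2$ (Theorem 5.1 and Corollary 5.2). When every $s+1$ columns are independent, we also treat general convex penalties and norms tuned by an oracle. There the exponential cost appears in the prediction error.
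3. For Gaussian designs with $d\ge n^2$ and $n\ge Cs\log^2s\log d$, we prove upper and lower bounds whose exponents agree up to a constant factor (Theorem 5.5).
4. On those designs, if $n\le s^2\log d/256$, no OWL or SOWL norm recovers $\mathcal W(s,\beta)$ for any finite $\beta$, while our norm does for large enough $\beta$ (Proposition 5.6).

**Notations.** The columns of $X$ are $x_1,\dots,x_d$. For $J\subseteq\{1,\dots,d\}$, $V_J$ is the span of the columns indexed by $J$, and $P_J$ is the orthogonal projection onto it. We write $G=X^\top X$, $G_J=X_J^\top X_J$ and $H=G-I_d$. The vector $w_A$ is $w$ with its entries outside $A$ set to zero. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants. For columns of norm $\sqrt n$ and noise variance $\sigma^2$, multiply all signal strengths by $\sigma/\sqrt n$.

## 2 Related Work: OWL, SOWL, and Irrepresentability

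For weights $c_1\ge\dots\ge c_d>0$, the OWL and SOWL norms are

$$\Omega_{\mathcal O}(w)=\sum_i c_i|w|_{(i)},\qquad \Omega_{\mathcal S}(w)=\frac12\min_{\eta\ge0}\sum_i\Big(\frac{w_i^2}{\eta_i}+c_i\eta_{(i)}\Big),$$

where the subscript $(i)$ denotes the $i$th largest entry. They are the $\ell_\infty$ and $\ell_2$ relaxations [6] of a submodular function of the support.

Conditions for model recovery are known for the Lasso [2, 3, 7], for OWL [8], and for partly smooth convex penalties [9]. These works fix a penalty and identify the pairs $(X,w^*)$ on which it succeeds. We optimize over the penalty, including penalties that use the design, such as the trace Lasso [10].

Non-convex penalties need no irrepresentability condition [11, 12]. Under bounds on sparse eigenvalues, which Gaussian designs satisfy when $n\ge Cs\log d$, a signal strength of order $\sqrt{\log d}$ suffices [11]. The obstruction studied here is thus specific to convex penalties.

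**Other lower bounds.** Celentano and Montanari [13] bound the asymptotic estimation error of symmetric convex penalties on Gaussian designs. Bellec [14] bounds the prediction error of convex estimators through their bias on very large signals, and we also use a large-signal limit. Kelner et al. [15] construct ill-conditioned covariances on which every preconditioned Lasso fails.

The closest quadratic bound is due to Chen et al. [16]. In their study of variable selection, they show that an $\ell_\infty$ analogue of the restricted isometry property cannot hold with $o(s^2)$ rows. That property concerns the Gram matrix, and its failure does not prevent recovery by a norm, as Theorem 4.2 shows. We know of no earlier lower bound of the present kind that covers every norm and every wide design.

**Products of projections.** For finitely many subspaces of $\mathbb R^n$, boundedness of iterated affine projections and finiteness of the total length of iterated linear projections are known [17, 18]. We need the growth of the length with $s$ and $n$. Our upper bound compares displacement with lost energy, an idea used in [19].

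## 3 Support recovery and path length: A geometric perspective

**Definition 3.1.** *A schedule is a finite sequence $J_1,\dots,J_T$ of possibly empty sets of size at most $s$. From $z_0=x$ it generates $z_t=P_{J_t}z_{t-1}$. Its length from $x$ is $\sum_t\|z_t-z_{t-1}\|$. Let $\mathcal L(x)$ be the supremum of this length over all schedules, and let*

$$L_s(X)=\max_j\mathcal L(x_j).$$

The squared steps of a path started at a unit vector sum to at most one. The path can still be very long, because it may take many small steps. The next result shows that a successful penalty must pay for this length.

**Proposition 3.2.** *Let $0<\beta<\infty$.*

1. *If a norm recovers $\mathcal W(s,\beta)$, then $L_s(X)\le2\beta+3$.*
2. *Let $\Omega$ be any proper convex function. Suppose that for each $w^*\in\mathcal W(s,\beta)$, with probability at least $3/4$, problem (1) has a minimizer $\hat w$ with*
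$$\operatorname{supp}(\hat w)=\operatorname{supp}(w^*),\qquad\|X(\hat w-w^*)\|\le R.$$
*Then $L_s(X)\le4R+13$.*
3. *Suppose the hypothesis of part 2 holds for penalties $\lambda\Omega$, where $\Omega$ is a fixed norm and $\lambda>0$ may depend on both $w^*$ and $y$. Then $L_s(X)\le(2R+6)^2+1$.*

*Proof.* See Section A of the supplement. □

**Discussion.** Viewed as a function of the fitted value, the norm must drop by at least half the step length at every projection onto a set $V_J$. Otherwise noise pushes the fit out of $V_J$. The norm is therefore large at the start of a long path, and it shrinks that column heavily.

## 4 The Length Norm - Definition and Properties

The path length itself yields a penalty. For a fixed schedule the length is a seminorm in $x$, and projecting onto $V_\emptyset=\{0\}$ gives $\mathcal L(x)\ge\|x\|$. So $\mathcal L$ is a norm on the range of $X$ when $L_s(X)<\infty$. Putting $J$ at the start of a schedule shows that

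$$\mathcal L(x)\ge\mathcal L(P_Jx)+\|x-P_Jx\|\qquad(|J|\le s).\tag{2}$$

**Definition 4.1.** *Assume that $L_s(X)<\infty$ and that every set of at most $2s$ columns is linearly independent. Define*

$$\Omega_X(w)=2\sqrt n\,\big(\mathcal L(Xw)+\varphi(w)\big),$$

$$\varphi(w)=\min\Big\{\sum_{|J|\le s}\|Xw^J\|:\ \operatorname{supp}(w^J)\subseteq J,\ \sum_Jw^J=w\Big\}.$$

The term $\varphi$ is the $k$-support norm [24] with $k=s$, except that each piece is measured after multiplication by $X$. It selects the sparse vector among those with the same fit.

**Theorem 4.2.** *Under the assumptions of Definition 4.1, let $\alpha$ be the least eigenvalue of any $G_J$ with $1\le|J|\le s$. If $w^*$ is $s$-sparse and $\|\varepsilon\|\le2\sqrt n$, then (1) with $\Omega=\Omega_X$ has a unique minimizer $\hat w$. It satisfies*

$$\operatorname{supp}(\hat w)\subseteq\operatorname{supp}(w^*),\qquad\|\hat w-w^*\|\le6\sqrt{ns}\,L_s(X)/\alpha.$$

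*Consequently,*

$$\frac{L_s(X)-3}{2}\le\beta_s(X)\le\frac{6\sqrt{ns}}{\alpha}L_s(X).\tag{3}$$

*Proof.* See Section B of the supplement. □

## 5 Regularization with an Arbitrary Norm

It remains to estimate $L_s(X)$. We first treat arbitrary designs and then Gaussian ones.

### 5.1 A lower bound for every Fixed Design

**Theorem 5.1.** *Let $d>n$, and suppose that every $s+1$ columns of $X$ are linearly independent. Then*

$$L_s(X)\ge(1+\omega)^s,\qquad\omega=\sqrt{\frac{d-n}{n(d-1)}}.$$

*Proof.* See Section C of the supplement. □

The number $\omega$ is Welch's lower bound [20] on the largest correlation among $d$ unit vectors in $\mathbb R^n$. The theorem shows that this unavoidable correlation compounds over the $s$ sparsity levels.

**Corollary 5.2.** ***(Quadratic barrier).*** *Let $X$ be any design with unit columns and $d\ge2n$. Then*

$$\beta_s(X)\ge\tfrac12\big(2^{s/\sqrt{2n}}-3\big).$$

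*Hence a norm can recover $\mathcal W(s,\beta)$ only if*

$$n\ge\frac{s^2}{2\log_2^2(2\beta+3)}.$$

*If every $s+1$ columns are independent, parts 2 and 3 of Proposition 3.2 require $4R+13\ge2^{s/\sqrt{2n}}$ and $(2R+6)^2+1\ge2^{s/\sqrt{2n}}$, respectively.*

*Proof.* We have $(2n)^{-1/2}\le\omega\le1$, so $1+\omega\ge2^{1/\sqrt{2n}}$. If every $s+1$ columns are independent, apply Theorem 5.1 and Proposition 3.2.

Otherwise take a minimal dependent set of at most $s+1$ columns. Removing either of two of its elements gives two bases of the same subspace. A large generic vector in that subspace has two representations in $\mathcal W(s,\beta)$ with different supports. They give the same law for $y$, so both cannot be recovered with probability $3/4$. Thus $\beta_s(X)=\infty$. □

**Remarks.**

1. The bound is a worst case over signals for a given design. The threshold $n\approx2s\log(d-s)$ of [3] concerns a signal chosen independently of a random design, so there is no conflict. Our proof also uses that $\mathcal W(s,\beta)$ places no upper bound on the coefficients or their ratios.
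2. The bound persists when each column is replicated into a group of perfectly correlated variables and only the groups with non-zero coefficient sum are sought. Minimizing a norm over vectors with prescribed group sums gives a norm on those sums, to which the corollary applies.

### 5.2 Gaussian Design Case

Our upper bound is deterministic. It uses a restricted isometry property that also covers triangular truncations.

**Definition 5.3.** *A staircase of $H$ is a matrix $(H_{jk}\mathbf 1\{k\in B_j\})_{j\in A,k\in B}$, where $|A|,|B|\le2s$ and the sets $B_j\subseteq B$ are totally ordered by inclusion. For $0<\nu\le\gamma$, the design is $(\nu,\gamma)$-regular if all $|H_{jk}|\le\nu$ and every staircase has norm at most $\gamma$.*

In particular, the eigenvalues of $G_J$ then lie in $[1-\gamma,1+\gamma]$ whenever $|J|\le2s$.

**Theorem 5.4.** *Let $X$ be $(\nu,\gamma)$-regular with $\gamma(1+\log_2s)\le1/12$, and put $m=\lfloor\min\{(8\nu)^{-1},(12\gamma)^{-4}\}\rfloor$. Then*

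$$L_s(X)\le12\cdot4^{s/m}\le12\exp\big(Cs(\nu+\gamma^4)\big).$$

*Proof.* See Section D of the supplement. □

Both terms in this exponent are needed on Gaussian designs.

**Theorem 5.5.** *There are absolute constants $c,C>0$ for which the following holds. Let $s\ge2$, $d\ge n^2$ and $n\ge Cs\log^2s\log d$. Let $X$ be a standard Gaussian matrix with its columns normalized to unit length, and put*

$$\Psi=s\sqrt{\frac{\log d}{n}}+\frac{s^3\log^2d}{n^2}.$$

*With probability at least $1-1/d$,*

$$c\Psi-1\le\log L_s(X)\le C(\Psi+1),$$

$$\tfrac16e^{c\Psi}-2\le\beta_s(X)\le C\sqrt{ns}\,e^{C\Psi}.$$

*In particular, $\log\beta_s(X)$ is of order $\Psi$ whenever $\Psi\ge C\log n$.*

*Proof.* See Section E of the supplement. □

**Discussion.**

1. The two terms balance at $n=s^{4/3}\log d$. If $n=s^a$ and $d\ge n^2$ is polynomial in $s$, then with probability tending to one,
$$\log\beta_s(X)=\begin{cases}s^{3-2a+o(1)},&1<a\le4/3,\\ s^{1-a/2+o(1)},&4/3\le a<2.\end{cases}$$
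In the second range, the exponent of Theorem 5.1 is optimal over all designs up to a factor $O(\sqrt{\log d})$.
2. The terms arise from different paths. In the first, a discarded column passes part of its coefficient directly to columns correlated with it. In the second, about $s/2$ intermediate columns relay it to a small set of targets. The intermediate columns are then discarded, so their places in the support can be used again.

### 5.3 OWL and SOWL vs the length norm

OWL and SOWL are invariant under permutations and sign changes. When all signals must be served, this symmetry forces the exact recovery condition of the Lasso [7]. The argument adapts the usual proof that irrepresentability is necessary [2, 3].

**Proposition 5.6.** *Suppose a norm invariant under permutations and sign changes recovers $\mathcal W(s,\beta)$ for some finite $\beta$. Then*

$$\|G_J^{-1}X_J^\top x_k\|_1<1\qquad\text{for all }1\le|J|\le s,\ k\notin J.$$

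*Under the assumptions of Theorem 5.5, this condition fails with probability at least $1-1/d$ if $n\le s^2\log d/256$.*

*Proof.* See Section F of the supplement. □

## 6 Conclusions

The irrepresentability condition for SOWL can be removed by passing to a norm built from the design, provided every $2s$ columns are independent. The price is signal strength. For recovery of all $s$-sparse vectors with $d\ge2n$, this price is at least exponential in $s/\sqrt n$, whatever the norm and the design. On the Gaussian designs of Theorem 5.5 we found its exponent up to constant factors.

We do not know whether a term of order $s^3/n^2$ is needed on every design, or whether an efficiently computable norm attains the Gaussian exponent.

# Supplementary material

## A Proof of Proposition 3.2

Let $U$ be the range of $X$. Fix $J$ with $1\le|J|\le s$. Take $x\in U$ such that $v=P_Jx$ is non-zero and equals $Xu$ for some $u$ with support $J$. Such $x$ are dense in $U$. For large $t$, the signal $w^*=tu$ belongs to $\mathcal W(s,\beta)$.

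The conditions

$$\langle\varepsilon,x-v\rangle\ge\tfrac12\|x-v\|,\qquad|\langle\varepsilon,v\rangle|\le3\|v\|,\qquad\|\varepsilon\|\le10\sqrt n$$

hold together with probability at least $0.30-0.003-0.01>1/4$. Hence some noise vector $\varepsilon_t$ satisfies them and also lies in the success event for $tu$. Let $v_t\in V_J$ be the corresponding fit and $r_t=tv+\varepsilon_t-v_t$ the residual. Since $x-v\perp V_J$,

$$\langle r_t,x-v\rangle\ge\tfrac12\|x-v\|.\tag{4}$$

Both $v_t-tv$ and $r_t$ stay bounded as $t\to\infty$. In part 1, $X^\top r_t$ is a subgradient of a fixed norm, so the projection of $r_t$ on $U$ is bounded. The claim follows because $v_t-tv$ is the projection of $\varepsilon_t-r_t$ on $U$. In parts 2 and 3 it follows from the error bound, which also gives

$$|\langle r_t,v\rangle|\le(R+3)\|v\|.\tag{5}$$

On a path from a unit vector, the first empty set of the schedule contributes at most $1$ to the length, and nothing moves afterwards. It therefore suffices to bound schedules of non-empty sets and add $1$.

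**Parts 1 and 2.** Define $N(z)=\sup_r\langle r,z\rangle$, where $r$ ranges over the residuals of all minimizers of (1), for all $y$. This function is sublinear. If $r'$ is any such residual, with fit $v'$, monotonicity of $\partial\Omega$ gives

$$\langle r_t-r',v_t-v'\rangle\ge0.$$

Dividing by $t$ gives $\liminf_t\langle r_t,v\rangle\ge\langle r',v\rangle$. Thus $\langle r_t,v\rangle\to N(v)$, which is finite. In particular $N(\pm x_j)$ is finite for every $j$, so $N$ is finite and continuous on $U$. Combining $N(x)\ge\langle r_t,x\rangle$ with (4) gives

$$N(x)\ge N(P_Jx)+\tfrac12\|x-P_Jx\|.$$

By continuity this holds for all $x\in U$. Summing along a schedule of non-empty sets shows that its length from $x_j$ is at most $2(N(x_j)-N(z_T))$.

In part 2, (5) and continuity give $|N(z)|\le(R+3)\|z\|$ on each $V_J$. Therefore $L_s(X)\le4(R+3)+1$.

In part 1, $N\ge0$ because $0$ is a residual, and $N(x_j)\le\Omega(e_j)$ by optimality. Take $w^*=\beta e_j$ and a successful noise vector with $|\langle\varepsilon,x_j\rangle|\le1$. The minimizer is $ae_j$ with $a\ne0$. Optimality along $e_j$ gives

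$$|a|+\Omega(e_j)=|\beta+\langle\varepsilon,x_j\rangle|\le\beta+1.$$

Therefore $L_s(X)\le2(\beta+1)+1$.

**Part 3.** Now let $N(z)=\min\{\Omega(w):Xw=z\}$, a norm on $U$. Let $\lambda_t$ be the chosen parameter. Optimality gives $\langle r_t,z\rangle\le\lambda_tN(z)$ on $U$, with equality at $z=v_t$. Since $v_t/t\to v$, the equality and (5) imply

$$\limsup_t\lambda_t\le\frac{(R+3)\|v\|}{N(v)},\qquad\lambda_tN(v)-\langle r_t,v\rangle\to0.$$

By (4), $\lambda_t(N(x)-N(v))\ge\frac12\|x-v\|-o(1)$. With $\kappa=1/(2R+6)$, it follows that

$$N(x)\ge N(v)+\kappa\frac{N(v)}{\|v\|}\|x-v\|.\tag{6}$$

Taking $J=\{j\}$ and using continuity shows that $N(z)\ge\kappa N(x_j)\|z\|$ for every $z\in U$. Insert this bound for $z=v$ into (6). For general $J$ and all $x\in U$ we obtain

$$N(x)\ge N(P_Jx)+\kappa^2N(x_j)\|x-P_Jx\|.$$

Summing along a schedule from $x_j$ gives $L_s(X)\le\kappa^{-2}+1$. □

## B Proof of Theorem 4.2

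Each $X_J$ with $|J|\le s$ is injective, so $\varphi$ is a norm and its defining minimum is attained. We have $\varphi(w)\ge\|Xw\|$, with equality if $w$ is $s$-sparse.

Conversely, suppose that $\varphi(w)=\|Xw\|$ and $Xw=Xu$ for an $s$-sparse $u$. We claim that $w=u$. This is clear if $Xu=0$. Otherwise, equality in the triangle inequality forces an optimal decomposition to satisfy $Xw^J=a_JXu$, with $a_J\ge0$ and $\sum_Ja_J=1$. Independence of $2s$ columns gives $w^J=a_Ju$, proving the claim.

Put $\lambda=2\sqrt n$, $J=\operatorname{supp}(w^*)$ and $L=L_s(X)$. On the range of $X$, define the strictly convex function

$$\psi(v)=\tfrac12\|y-v\|^2+\lambda(\mathcal L(v)+\|v\|).$$

With $v^\perp=v-P_Jv$, inequality (2) gives

$$\psi(v)-\psi(P_Jv)\ge\tfrac12\|v^\perp\|^2-\langle\varepsilon,v^\perp\rangle+\lambda\|v^\perp\|.$$

This is positive when $v^\perp\ne0$, since $\|\varepsilon\|\le\lambda$. So the minimizer of $\psi$ is $X\hat w$ for some $\hat w$ supported in $J$. The objective (1) is at least $\psi(Xw)$, with equality at $\hat w$. By the claim, $\hat w$ is its only minimizer.

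Optimality gives $|\langle x_j,y-X\hat w\rangle|\le\Omega_X(e_j)\le\lambda(L+1)$. Each entry of $X_J^\top X(\hat w-w^*)$ therefore has magnitude at most $\lambda(L+2)\le3\lambda L$. Hence $\|\hat w-w^*\|\le3\lambda L\sqrt s/\alpha$.

If $\beta$ exceeds this bound, no active coefficient is set to zero. Markov's inequality gives $\mathbb P(\|\varepsilon\|\le2\sqrt n)\ge3/4$. Together with Proposition 3.2, this proves (3). □

## C Proof of Theorem 5.1

For $|I|\le s$, let $\mathcal L_I$ be defined like $\mathcal L$, using only schedules whose sets all contain $I$. For $I\subseteq I'$ with $|I'|\le s$,

$$\mathcal L_I(x)\ge\mathcal L_{I'}(x-P_{I'}x)+\mathcal L_I(P_{I'}x).\tag{7}$$

To see this, first run any schedule of supersets of $I'$. It leaves the component $P_{I'}x$ fixed, so its length from $x$ equals its length from $x-P_{I'}x$. Next project onto $V_{I'}$, arriving at $P_{I'}x$. Then run any schedule of supersets of $I$.

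For $j\notin I$, let $q(j|I)$ be the unit vector in the direction of $x_j-P_Ix_j$. Put $a(I,j)=\mathcal L_I(q(j|I))$. Projecting onto $V_I$ shows that $a(I,j)\ge1$. We abbreviate $I\cup\{j\}$ to $Ij$.

**Lemma C.1.** *Suppose every $s+1$ columns are independent. Let $D$ be a non-empty set of indices, and let $\tilde x_j=t_jx_j$ with $t_j>0$ for $j\in D$. Suppose that, for some $\theta>0$,*

$$\max_{k\in D\setminus\{j\}}|\langle q,\tilde x_k\rangle|\ge\theta|\langle q,\tilde x_j\rangle|\qquad\text{for all }q\in\mathbb R^n,\ j\in D.\tag{8}$$

*Then $L_s(X)\ge(1+\theta)^s$.*

*Proof.* We may assume $L_s(X)<\infty$, so that every $a(I,j)$ is finite. All indices below lie in $D$. Define

$$\delta(I,j)=\|\tilde x_j-P_I\tilde x_j\|,\qquad b(I,j)=\frac{a(I,j)}{\delta(I,j)}.$$

Take $|I|<s$ and distinct $j,k\notin I$. Put $\rho=|\langle q(j|I),q(k|I)\rangle|<1$. Applying (7) with $I'=Ik$, and then with $I'=Ij$, gives

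$$a(I,j)\ge\sqrt{1-\rho^2}\,a(Ik,j)+\rho\,a(I,k),$$

$$a(I,k)\ge\sqrt{1-\rho^2}\,a(Ij,k)+\rho\,a(I,j).$$

Substituting the second inequality in the first,

$$a(I,j)\ge\frac{a(Ik,j)+\rho\,a(Ij,k)}{\sqrt{1-\rho^2}}.$$

We have $\delta(Ik,j)=\sqrt{1-\rho^2}\,\delta(I,j)$, and likewise with $j$ and $k$ exchanged. With $q=q(j|I)$, we also have $\langle q,\tilde x_j\rangle=\delta(I,j)$ and $|\langle q,\tilde x_k\rangle|=\rho\,\delta(I,k)$. Dividing by $\delta(I,j)$ therefore yields

$$b(I,j)\ge b(Ik,j)+\frac{|\langle q,\tilde x_k\rangle|}{\langle q,\tilde x_j\rangle}\,b(Ij,k).$$

By (8), some $k\ne j$ makes the ratio at least $\theta$. This $k$ lies outside $I$, because $q\perp V_I$.

Let $b_i$ be the minimum of $b(I,j)$ over $|I|=i$ and $j\notin I$. We have shown that such pairs exist for all $i\le s$ and that $b_i\ge(1+\theta)b_{i+1}$ for $i<s$. Also $b_s\ge1/\max_jt_j$. Choosing $j$ with the largest $t_j$ gives $\mathcal L(x_j)=t_jb(\emptyset,j)\ge(1+\theta)^s$. □

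To obtain (8) we use the rescaling idea of Barthe [21] and Forster [22].

**Lemma C.2.** *If $d>n$ and $0<\theta<\omega$, there are $D$ and $(t_j)$ satisfying (8).*

*Proof.* Choose a non-empty $D$ minimizing $p=\dim V_D/|D|$. Then $p\le n/d$, and $p|A|\le\dim V_A$ for all $A\subseteq D$.

Edmonds' theorem [23] describes the convex hull of the indicator vectors of those subsets of $D$ that index bases of $V_D$. It consists of the vectors $\xi\ge0$ with $\sum_{j\in A}\xi_j\le\dim V_A$ for all $A\subseteq D$, with equality for $A=D$. This hull therefore contains the constant vector $p$.

Working in $V_D$, define

$$f(\zeta)=\log\det\Big(\sum_{j\in D}e^{\zeta_j}x_jx_j^\top\Big)-p\sum_{j\in D}\zeta_j.$$

By Cauchy–Binet, the determinant is a combination of the terms $\exp(\sum_{j\in B}\zeta_j)$ over bases $B$, with fixed positive coefficients. The largest of these terms is at least $\exp(p\sum_j\zeta_j)$, by the previous paragraph. So $f$ is bounded below. Being smooth, it has points with arbitrarily small gradient.

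Put $t_j=e^{\zeta_j/2}$ and $S=\sum_{j\in D}\tilde x_j\tilde x_j^\top$. Then $\partial_jf=\tilde x_j^\top S^{-1}\tilde x_j-p$. For any $\eta>0$ we can thus arrange that $\tilde x_j^\top S^{-1}\tilde x_j\le n/d+\eta$ for all $j\in D$. Cauchy–Schwarz gives, for every $q$,

$$\langle q,\tilde x_j\rangle^2\le(n/d+\eta)\sum_{k\in D}\langle q,\tilde x_k\rangle^2.$$

There are at most $d-1$ terms with $k\ne j$, so

$$\max_{k\in D\setminus\{j\}}\langle q,\tilde x_k\rangle^2\ge\frac{(n/d+\eta)^{-1}-1}{d-1}\langle q,\tilde x_j\rangle^2.$$

The coefficient tends to $\omega^2$ as $\eta\to0$. □

Theorem 5.1 follows from the two lemmas by letting $\theta\uparrow\omega$. □

## D Proof of Theorem 5.4

Let $\Pi_Jw$ be the vector supported in $J$ with $X\Pi_Jw=P_JXw$. The linear map $\Pi_J$ fixes every vector supported in $J$. For a schedule, write

$$M=\Pi_{J_T}\cdots\Pi_{J_1},\qquad S=\bigcap_tJ_t.$$

An intersection of no sets is $\{1,\dots,d\}$. Then $Mu=u_S+Mu_{S^c}$. The first lemma shows that the second term is small, however long the schedule is.

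**Lemma D.1.** *For every schedule and every $s$-sparse $u$, we have $\|Mu-u_S\|\le3\gamma\|u_{S^c}\|$.*

*Proof.* Put $w(0)=u$ and $w(t)=\Pi_{J_t}w(t-1)$. Define

$$v=Mu-u_S,\qquad E=\sum_t\|X(w(t)-w(t-1))\|^2.$$

Replacing $u$ by $u_{S^c}$ changes neither $v$ nor $E$, so assume $u_S=0$. Then $v=w(T)$, and Pythagoras' theorem gives

$$E=\|Xu\|^2-\|Xv\|^2.\tag{9}$$

We prove by induction on $T$ that

$$\|v\|\le2\gamma\sqrt E.\tag{10}$$

This implies the lemma, because $E\le(1+\gamma)\|u\|^2$. The cases $T=0$ and $J_T=\emptyset$ are trivial.

For $j\in J_T$, let $\tau_j$ be the last time $t\ge1$ with $j\notin J_t$, or $0$ if there is none. Then $\tau_j<T$ and $w_j(\tau_j)=0$. Projecting onto a subspace containing $x_j$ preserves the inner product with $x_j$. Hence

$$(Gv)_j=(Gw(\tau_j))_j=(Hw(\tau_j))_j.\tag{11}$$

Order $J_T=\{j_1,\dots,j_p\}$ so that the times $t_i=\tau_{j_i}$ are non-decreasing, and put $t_0=0$. Write $S(t,t')=\bigcap_{t<\tau\le t'}J_\tau$.

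We use a dyadic decomposition, as in the Rademacher–Menshov inequality. For a dyadic interval of integers $Q=(a,b]\subseteq(0,p]$, put

$$v^Q=w(t_b)-w(t_a)_{S(t_a,t_b)}.$$

Let $E_Q$ be the part of $E$ coming from times in $(t_a,t_b]$. The vector $v^Q$ is $s$-sparse. Since $t_b-t_a<T$, the induction hypothesis gives $\|v^Q\|\le2\gamma\sqrt{E_Q}$.

The binary expansion of $i$ partitions $(0,i]$ into a family $\mathcal Q_i$ of dyadic intervals, with at most one of each length. Iterating the definition of $v^Q$ gives

$$w(t_i)=u_{S(0,t_i)}+\sum_{Q=(a,b]\in\mathcal Q_i}(v^Q)_{S(t_b,t_i)}.$$

Insert this in (11). The sets $S(0,t_i)$ decrease with $i$, so the first term contributes a staircase of $H$ applied to $u$. Its norm is at most $\gamma\|u\|$.

Similarly, each $Q$ contributes a vector of norm at most $\gamma\|v^Q\|$, supported on the rows $j_i$ with $Q\in\mathcal Q_i$. For intervals of the same length, these row sets are disjoint and $\sum_QE_Q\le E$. There are at most $1+\log_2s$ lengths. Therefore

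$$(1-\gamma)\|v\|\le\gamma\|u\|+2\gamma^2(1+\log_2s)\sqrt E\le\gamma\|u\|+\tfrac16\gamma\sqrt E.$$

Since $\gamma\le1/12$, (9) gives $\|u\|\le1.1(\sqrt E+\|v\|)$. Thus $(1-2.1\gamma)\|v\|\le1.27\gamma\sqrt E$, which proves (10). □

The assumptions of the theorem give $m\ge1$. Define the norm

$$F(f)=\max\Big\{\frac{\|f\|}{12\gamma},\ \max_{|B|\le m}\|f_B\|_1\Big\}.$$

It does not increase when entries are set to zero.

**Lemma D.2.** *If $g$ and $f$ vanish on $S$ and $f$ is $s$-sparse, then*

$$F(M(g+f))\le\tfrac14(\|g\|_1+F(f)).$$

*Proof.* Lemma D.1 gives $\|Mf\|\le3\gamma\|f\|\le36\gamma^2F(f)$. Since $\gamma\le1/12$ and $\sqrt m\,\gamma^2\le1/144$, this implies $F(Mf)\le F(f)/4$.

By the triangle inequality, it remains to prove $F(Me_k)\le1/4$ for $k\notin S$. Lemma D.1 gives $\|Me_k\|\le3\gamma$, which handles the first term of $F$.

Let $J$ be the first set in the schedule that omits $k$. Earlier steps fix $e_k$. Put $b=\Pi_Je_k$ and $h=(He_k)_J$. The normal equations read $b+(Hb)_J=h$, so

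$$\|h\|_\infty\le\nu,\qquad\|b\|\le1.1\gamma,\qquad\|b-h\|\le1.1\gamma^2.\tag{12}$$

By Lemma D.1, the rest of the schedule maps $b$ to a coordinate restriction of $b$ plus a vector of norm at most $3.3\gamma^2$. For $|B|\le m$, it follows that

$$\|(Me_k)_B\|_1\le m\nu+4.4\sqrt m\,\gamma^2\le\frac18+\frac{4.4}{144}<\frac14.\qquad\square$$

**Completing the proof.** Consider schedules whose sets have at least $i$ common elements. Let $\Lambda_i\in[0,\infty]$ be the least constant such that their length from $X(g+f)$ is at most $\Lambda_i(\|g\|_1+F(f))$, for all $g$ and all $s$-sparse $f$. For $i>s$ only a schedule with no steps can qualify, and $\Lambda_i=0$. We claim that

$$\Lambda_i\le4(\Lambda_{i+m}+2)\qquad(0\le i\le s).\tag{13}$$

Fix such a schedule and a set $I$ of $i$ common elements. Append $I$ to the schedule, which cannot shorten it. Cut the schedule into consecutive blocks, ending each block as soon as the intersection of its sets has fewer than $i+m$ elements. The appended step ends the last block.

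Write the intersection over block $e$ as $S_e=I\cup B_e$, where $B_e\cap I=\emptyset$ and $|B_e|<m$. Let $M_e$ be the map of that block. Starting from $p^0=g$ and $v^0=f$, define

$$g^e=(p^{e-1})_{S_e^c},\qquad f^e=(v^{e-1})_{S_e^c},$$

$$p^e=(p^{e-1}+v^{e-1})_{B_e},\qquad v^e=M_e(g^e+f^e).$$

Every $v^e$ is $s$-sparse. After block $e$, the coefficient vector is $p^e+v^e$ plus a vector supported in $I$, which never moves. The length of block $e$ is therefore its length from $X(g^e+f^e)$.

Put $\Delta_e=\|g^e\|_1+F(v^{e-1})$. Without its last step, the block either has no steps or has at least $i+m$ common elements. That part has length at most $\Lambda_{i+m}\Delta_e$. The last step has length at most $\|X(g^e+f^e)\|\le2\Delta_e$. So the total length is at most $(\Lambda_{i+m}+2)\sum_e\Delta_e$.

Since $|B_e|<m$, and by Lemma D.2,

$$\|p^e\|_1\le\|p^{e-1}\|_1-\|g^e\|_1+F(v^{e-1}),\qquad F(v^e)\le\Delta_e/4.$$

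The potential $\Phi_e=\|p^e\|_1+2F(v^e)$ thus satisfies $\Phi_e\le\Phi_{e-1}-\Delta_e/2$. Hence

$$\sum_e\Delta_e\le2\Phi_0\le4(\|g\|_1+F(f)),$$

which proves (13).

It follows that $\Lambda_i+3\le4(\Lambda_{i+m}+3)$. Iterating $\lfloor s/m\rfloor+1$ times gives $L_s(X)\le\Lambda_0\le12\cdot4^{s/m}$. Finally, $1/m\le2\max\{8\nu,(12\gamma)^4\}$. □

## E Proof of Theorem 5.5

Put $\mu=\sqrt{\log d/n}$.

**Lemma E.1.** *There is an absolute constant $C_0\ge3$ such that, if the constant $C$ in the assumptions of Theorem 5.5 is large enough, the following hold with probability at least $1-1/d$.*

1. *$X$ is $(3\mu,\gamma)$-regular, where $\gamma=C_0\sqrt s\,\mu$.*
2. *For all unit vectors $u,v$ with $\langle u,v\rangle\ge0$, at least $2s$ columns satisfy both $\langle x_l,u\rangle\ge\mu/8$ and $\langle x_l,v\rangle\ge\mu/8$.*

*Proof.* Write $x_j=g_j/\|g_j\|$ with independent standard Gaussian vectors $g_j$. Taking $C$ large makes $n$, $d$ and $n/(s\log d)$ as large as needed.

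*Part 1.* The spherical cap bound $\mathbb P(|\langle x_j,x_k\rangle|>t)\le2e^{-nt^2/2}$, for $j\ne k$, gives $\max_{j,k}|H_{jk}|\le3\mu$ except with probability $d^{-5/2}$. Also, all $\|g_j\|\ge\sqrt n/2$ except with probability $de^{-cn}\le d^{-2}$.

The Hanson–Wright inequality [25] states that, for a standard Gaussian vector $g$ and a matrix $K$,

$$\mathbb P(|g^\top Kg-\operatorname{tr}K|>t)\le2\exp\big(-c\min\{t^2/\|K\|_F^2,\ t/\|K\|\}\big).$$

Fix a staircase pattern and unit vectors $a,b$. The quadratic form

$$\frac1n\sum_{j\in A}\ \sum_{k\in B_j\setminus\{j\}}a_jb_k\langle g_j,g_k\rangle$$

has a matrix with trace zero, Frobenius norm at most $n^{-1/2}$ and operator norm at most $n^{-1}$. Its magnitude exceeds $t\le1$ with probability at most $2e^{-cnt^2}$.

A pattern is specified by $A$, an ordering of $B$, and a prefix length for each row. There are $d^{O(s)}$ patterns. Take $1/4$-nets for $a$ and $b$, each of size at most $9^{2s}$. A union bound shows that, except with probability $d^{-2}$, all these unnormalized staircases have norm $O(\sqrt s\,\mu)$. Normalizing the columns multiplies a staircase on both sides by diagonal matrices of norm at most $2$. This proves part 1.

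*Part 2.* Fix $u,v$ and put $\tau=\frac12\sqrt{\log d}$. Two standard Gaussians with non-negative correlation both exceed $\tau$ with probability at least that for independent ones. For large $d$, this is at least $2d^{-1/3}$. Moreover,

$$\mathbb P(\|g_l\|>2\sqrt n)\le e^{-n/2}\le d^{-1/3}.$$

So each column has both inner products at least $\mu/4$ with probability at least $d^{-1/3}$. By Chernoff's bound, at least $d^{2/3}/2\ge2s$ columns do so, except with probability $\exp(-d^{2/3}/8)$.

The set of admissible pairs $(u,v)$ contains a $\mu/8$-net of size $\exp(O(n\log n))$. Since $d^{2/3}\ge n^{4/3}$, a union bound over this net fails with probability at most $d^{-2}$. Passing from the net to an arbitrary pair loses at most $\mu/8$ in each inner product.

The four failure probabilities sum to at most $1/d$. □

Work on this event. By increasing $C$, we can make $\gamma(1+\log_2s)$ smaller than any given absolute constant.

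**Upper bound.** Theorem 5.4 gives $\log L_s(X)\le C(1+s\mu+s^3\mu^4)=C(1+\Psi)$.

**The first lower bound.** Part 2 of Lemma E.1, with $u=v$, gives (8) for all the columns, with $t_j=1$ and $\theta=\mu/8$. Lemma C.1 yields

$$\log L_s(X)\ge s\log(1+\mu/8)\ge cs\mu.\tag{14}$$

**The second lower bound.** Put $k=\lfloor s/2\rfloor\ge s/3$ and $m=\lceil(800/(s\mu^2))^2\rceil$. With $a(I,j)$ as in Section C, let

$$a_i=\min\{a(I,j):|I|\le i,\ j\notin I\}\ge1\qquad(0\le i\le k).$$

We show that $a_i\ge2a_{i+m}$ whenever $i+m\le k$.

Fix $|I|\le i$ and $j\notin I$, and put $v=q(j|I)$. Add any $m$ new indices one at a time, obtaining $I=I_0\subset I_1\subset\dots\subset I_m$. Let $q_1,\dots,q_m$ be the corresponding Gram–Schmidt unit vectors. Put

$$u=\pm m^{-1/2}\sum_{t=1}^mq_t,$$

with the sign chosen so that $\langle u,v\rangle\ge0$.

By Lemma E.1, there is a set $J$ of $k$ indices outside $I_m\cup\{j\}$ whose columns have inner products at least $\mu/8$ with both $u$ and $v$. Put $A=I\cup J$, so that $|A|\le s$.

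The vectors $X_A^\top u$ and $X_A^\top v$ vanish on $I$. Both $u$ and $v$ are unit vectors spanned by at most $s$ columns outside $J$. By regularity, $X_A^\top u$ and $X_A^\top v$ therefore have norm at most $\gamma/\sqrt{1-\gamma}$. Since $\|G_A^{-1}-I_{|A|}\|\le\gamma/(1-\gamma)$,

$$\langle u,P_Av\rangle=(X_A^\top u)^\top G_A^{-1}X_A^\top v\ge\frac{k\mu^2}{64}-\frac{\gamma^3}{(1-\gamma)^2}\ge\frac{s\mu^2}{400}.$$

The last step uses $\gamma^3=C_0^2\gamma\,s\mu^2$ and the smallness of $\gamma$.

Put $z=P_Av$. Projecting onto $V_A$ and then onto $V_{I_m}$ gives $\mathcal L_I(v)\ge\mathcal L_I(P_{I_m}z)$. Apply (7) to $P_{I_t}z$ with $I'=I_{t-1}$, for $t=m,\dots,1$. This gives

$$\mathcal L_I(v)\ge\sum_{t=1}^m|\langle z,q_t\rangle|\,\mathcal L_{I_{t-1}}(q_t)\ge a_{i+m}\sqrt m\,\langle z,u\rangle\ge2a_{i+m}.$$

Consequently $L_s(X)\ge a_0\ge2^{\lfloor k/m\rfloor}$. Since $s\mu^2\le1$,

$$\log L_s(X)\ge cs^3\mu^4-\log2.\tag{15}$$

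Averaging (14) and (15) gives $\log L_s(X)\ge c\Psi-1$, after reducing $c$. The bounds on $\beta_s(X)$ follow from (3) with $\alpha\ge11/12$. □

## F Proof of Proposition 5.6

As shown in the proof of Corollary 5.2, recovery forces every $s+1$ columns to be independent. Fix $J$ and $k\notin J$. Put

$$b=G_J^{-1}X_J^\top x_k,\qquad x^\perp=x_k-P_Jx_k\ne0.$$

Choose signs $\sigma_i$ with $\sigma_ib_i=|b_i|$, and let $w^*$ equal $t\sigma$ on $J$ and zero elsewhere. For each large $t$, some noise vector in the success event satisfies $\langle\varepsilon,x^\perp\rangle>0$ and $\|\varepsilon\|\le10\sqrt n$. As in Section A, the prediction error is bounded uniformly in $t$. Since $X_J$ is injective, the minimizer $\hat w$ has signs $\sigma$ once $t$ is large.

Let $z=X^\top(y-X\hat w)\in\partial\Omega(\hat w)$. Moving entry $i\in J$ of $\hat w$ to position $k$, with either sign, preserves $\Omega$. The subgradient inequality therefore gives $\sigma_iz_i\ge|z_k|$. Hence

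$$z_k=\sum_{i\in J}b_iz_i+\langle\varepsilon,x^\perp\rangle>\|b\|_1|z_k|,$$

which forces $\|b\|_1<1$.

For the Gaussian claim, work on the event of Lemma E.1 and fix any $k$. Choose a set $J$ of $s$ other columns with $\langle x_l,x_k\rangle\ge\mu/8$. By (12), for small enough $\gamma$,

$$\|b\|_1\ge\frac{s\mu}{8}-1.1\gamma^2\sqrt s=s\mu\Big(\frac18-1.1C_0\gamma\Big)\ge\frac{s\mu}{16}.$$

This is at least $1$ when $n\le s^2\log d/256$. □
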